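# A SHORT PROOF OF OPTIMALITY FOR HIERARCHICAL RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The HierRank algorithm of Ye, Ho, Jiang, Lee and Huang ranks the nodes of a scored forest by merging chains from the leaves upward. Their main theorem states that a sub-tree can be replaced by its merged chain without lowering the best attainable area under the hit curve, so that HierRank is optimal. In this article, we give a short, self-contained proof of both assertions, for arbitrary real scores and arbitrary tie-breaking. Each iteration of the merging routine is read as a small modification of the whole forest. One rearrangement shows that this modification costs nothing: once a constant is subtracted from the scores, it lowers no term of the objective. The calculation behind it is the identity $s(P\cap U)+s(P\cup U)=s(P)+s(U)$.

**Keywords** hierarchy, hit curve, HierRank, topological ordering, uncrossing

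## 1 Introduction

In hierarchical multi-label classification, an individual can belong to a class only if it belongs to all the ancestors of that class. One way to obtain consistent decisions is to rank all pairs of an individual and a class, with ancestors ahead of descendants, and to accept an initial part of the ranking. Ye et al. (2022) evaluate such a ranking by the conditional expected area under its hit curve (ceAUHC), and they maximize this area on forests with the algorithm HierRank. Their Theorem 5, which goes back to Ho et al. (2018), has two parts. Any sub-tree may be replaced by the chain that HierRank makes of it, whatever the rest of the forest looks like. As a consequence, the final chain is an optimal ranking.

The same optimization problem has long been studied as single-machine scheduling with precedence constraints. Horn (1972) and Adolphson and Hu (1973) solved it for trees. Sidney (1975) showed that an optimal schedule can start with an initial set of largest average weight. His theory, used by Lawler (1978) for series-parallel orders, also shows that an optimal order of a *module*, such as a sub-tree, extends to an optimal order of all the jobs. These results imply the theorem on HierRank, but they contain its difficulty. Later treatments use interchanges of adjacent strings of jobs (Monma and Sidney, 1979) or linear programming duality (Goemans and Williamson, 2000; Paes Leme and Shmoys, n.d.). Lenstra and Shmoys (2020) give a textbook account.

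In this study, we prove the full theorem without appealing to any of these results. Three familiar devices are borrowed.

- Moving a set to the front, while keeping the order inside and outside it, is the rearrangement used to prove Sidney's theorem (Chekuri and Motwani, 1999; Fokkink et al., 2019). It also appears in the ordering of Bitcoin transactions (Wuille, 2023).
- Subtracting a constant to turn averages into sums is the usual parametric approach to that theorem (Margot et al., 2003).
- Comparing two sets with their union and intersection is standard uncrossing; see, for example, Lemma 1 of Fokkink et al. (2019).

Our contribution is the way they are combined. We treat a *single iteration* of the merging routine as an operation on the entire forest. We complete the prefix selected in that iteration to a set of maximum total score, and compare the two rankings *node by node*. The greedy choice and its independence from the rest of the forest are then justified in one step.

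Section 2 fixes the notation. Section 3 formulates the problem and proves the rearrangement inequality. Section 4 states the algorithm and the theorem. Section 5 compares the proof with earlier ones, and Section 6 concludes. The whole proof consists of Section 3 and Appendices A.1 and A.2.

## 2 Notation and Model

### 2.1 Notation

Let $\mathcal G$ be a rooted forest on $n$ nodes. We use the following terms.

- **Sub-tree**: a node together with all of its descendants.
- **Chain**: a sub-tree in which no node has more than one child, listed from the top down. A **prefix** of a chain consists of its first $h$ nodes, for some $h\ge 1$.
- **Sibling chains**: disjoint chains whose first nodes have a common parent or are all roots.
- **Closed set**: a set of nodes that contains all the ancestors of its members. Unions and intersections of closed sets are closed.
- **Topological ordering**: a list $\pi=(\pi_1,\dots,\pi_n)$ of all the nodes in which each parent precedes its children. The set of these lists is $\Pi(\mathcal G)$.

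We write $P_\pi(v)$ for the set consisting of $v$ and the nodes ahead of it in $\pi$. This set is closed when $\pi\in\Pi(\mathcal G)$.

### 2.2 Model

Each node $v$ carries an arbitrary real score $s_v$. For a set $A$ of nodes, let $s(A)=\sum_{v\in A}s_v$. The **average** of a nonempty set $A$ is $s(A)/|A|$.

In Ye et al. (2022), $\mathcal G$ contains one copy of the class hierarchy for each individual. There $s_v$ is the conditional probability that node $v$ is positive (its mLPR), or an estimate of that probability. We need no probabilistic assumption.

## 3 Problem Formulation and a Rearrangement

### 3.1 The Objective as a Sum of Heights

The task is to maximize, over $\pi\in\Pi(\mathcal G)$,

$$
F(\pi)=\sum_{i=1}^n (n-i+1)\,s_{\pi_i}=\sum_{v}s\big(P_\pi(v)\big). \tag{3.1}
$$

With the scores just described, $F$ is ceAUHC or its empirical version. We call a maximizer an **optimal ordering** of $\mathcal G$, and we call $s(P_\pi(v))$ the **height** of $v$.

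Subtracting a constant $a$ from all the scores subtracts $an(n+1)/2$ from every $F(\pi)$. It therefore affects no comparison between orderings.

### 3.2 Moving a Heaviest Closed Set Forward

For a set $U$, let $\pi^U$ list the nodes of $U$ first and the other nodes afterwards, each group in the order of $\pi$.

**Proposition 1** *Let $\pi\in\Pi(\mathcal G)$, and let $H$ be an initial segment of $\pi$, possibly empty. Suppose that $U$ maximizes $s(U)$ among the closed sets containing $H$. Then $\pi^U\in\Pi(\mathcal G)$, and no node has a smaller height in $\pi^U$ than in $\pi$. In particular, $F(\pi^U)\ge F(\pi)$.*

**Proof** Since $U$ is closed, no child overtakes its parent, so $\pi^U\in\Pi(\mathcal G)$.

Fix a node $v$ and put $P=P_\pi(v)$. In $\pi^U$, this set becomes $P\cap U$ if $v\in U$, and $P\cup U$ otherwise. If $v\in H$, then $P\subseteq H\subseteq U$ and nothing changes. If $v\notin H$, then $P\cap U$ and $P\cup U$ are closed sets containing $H$, so neither has a total score above $s(U)$. But

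$$
s(P\cap U)+s(P\cup U)=s(P)+s(U), \tag{3.2}
$$

so neither has a total score below $s(P)$. ■

The conclusion $F(\pi^U)\ge F(\pi)$ is a parametric form of Sidney's theorem, and we do not claim it as new.

## 4 The Ranking Algorithm and Its Optimality

We restate the two procedures of Ye et al. (2022). Every choice in them, including the resolution of ties, may be made arbitrarily.

**Algorithm 1** Chain-Merge.

**Input:** sibling chains and their scores.

1. Start with an empty list $\mathcal L$.
2. While some chain is nonempty, select a prefix of largest average among all prefixes of the remaining chains. Delete it from its chain and append it to $\mathcal L$.

**Output:** $\mathcal L$.

A **merge** replaces sibling chains by the single chain $\mathcal L$, attached to their common parent if they have one.

**Algorithm 2** HierRank.

**Input:** a forest and its scores.

1. While some node has two or more children, choose such a node with only chains below it, and merge two of those chains.
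2. If several chains remain, merge them.

**Output:** the resulting chain.

A deepest node with two or more children always qualifies in step 1, and each merge there reduces the number of leaves. Thus the algorithm terminates with one chain. The next statement is Theorem 5 of Ye et al. (2022), including its intermediate stages. It is proved in Appendix A.1.

**Theorem 2** *Let $\mathcal G$ be a forest with real scores.*

*(i) Let $\mathcal G'$ be obtained from $\mathcal G$ by replacing any sub-tree with the chain that Algorithm 2 produces from it or, more generally, by any sequence of merges. Then*

$$
\Pi(\mathcal G')\subseteq\Pi(\mathcal G)
\qquad\text{and}\qquad
\max_{\pi\in\Pi(\mathcal G')}F(\pi)=\max_{\pi\in\Pi(\mathcal G)}F(\pi). \tag{4.1}
$$

*In particular, every optimal ordering of $\mathcal G'$ is an optimal ordering of $\mathcal G$.*

*(ii) The output of Algorithm 2 on $\mathcal G$ is an optimal ordering of $\mathcal G$.*

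Two remarks explain the sense in which the problems on $\mathcal G$ and $\mathcal G'$ are equivalent. First, solutions transfer in both directions, since the proof turns any optimal ordering of $\mathcal G$ into one of $\mathcal G'$ by successive rearrangements $\pi\mapsto\pi^U$. Second, a merge can discard some optimal orderings, as happens for a root with two leaves of equal score. Only ties between different chains can cause this. Without them, the two forests have exactly the same optimal orderings; see Appendix A.3.

## 5 Evaluation

### 5.1 A Small Example

Let a root $p$ carry the two chains $x_1\to x_2$ and $y$, and let $w$ be an isolated node. Give $p,x_1,x_2,y,w$ the scores $5,3,9,4,8$. Below $p$, Algorithm 1 first selects the prefix $x_1\to x_2$, of average 6. This commits it to ranking $x_2$ ahead of $y$.

The ordering $\pi=(p,x_1,y,w,x_2)$ violates that commitment. After 6 is subtracted from all the scores, $U=\{p,x_1,x_2,w\}$ is a heaviest closed set containing $H=\{p\}$. The ordering $\pi^U=(p,x_1,w,x_2,y)$ honors the commitment, and Table 1 shows that no height falls.

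Table 1: Heights before and after the rearrangement.

| Node | $p$ | $x_1$ | $x_2$ | $y$ | $w$ |
|---|---|---|---|---|---|
| Shifted score | −1 | −3 | 3 | −2 | 2 |
| Height in $\pi$ | −1 | −4 | −1 | −6 | −4 |
| Height in $\pi^U$ | −1 | −4 | 1 | −1 | −2 |

The selected prefix is not consecutive in $\pi^U$. The proof never needs it to be.

### 5.2 Comparison with Earlier Proofs

**The original proof.** Appendices E.1 and E.2 of Ye et al. (2022) arrange the later outside nodes into a third chain and run Algorithm 1 again on three chains. An induction relates this auxiliary run to the actual one. Its step expands the change in $F$ by positions and splits it into two sums. One is bounded through summation by parts, and the other chain by chain. Our proof needs no auxiliary run and tracks no positions. Both estimates are replaced by (3.2).

**The contraction proof.** The shortest classical argument that we know for trees places a non-root job of largest ratio directly after its parent, contracts the pair, and applies induction to jobs of unequal lengths (cf. Adolphson and Hu, 1973). This establishes the optimality of a different algorithm. To reach Theorem 2, one must still match the contractions with the prefixes selected by HierRank, under every resolution of ties, and show that outside nodes do not alter the order within a sub-tree. Ye et al. (2022) devote their Theorem 6 and Lemma 9 to a matching of this kind. Neither step arises here.

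**Modules and duality.** The route of Sidney (1975) and Lawler (1978) requires both the optimality of the greedy rule for parallel chains and the extension theorem for modules. Here one application of Proposition 1 does the work of both. The duality proofs require a linear relaxation and a dual solution built along the decomposition of the order. These approaches cover more general precedence constraints than the theorem considered here.

## 6 Conclusions

Every iteration of HierRank adds the constraint that one prefix precedes the other chains being merged. Once the scores are centered at the average of that prefix, some heaviest closed set separates the prefix from those chains. Moving this set forward enforces the constraint and lowers no height. This accounts for both the sub-tree replacement property and the optimality of the final ranking. Like the original theorem, our result concerns forests, and we make no claim about the extension of HierRank to directed acyclic graphs.

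# Appendices

## A Proofs of Theorems

### A.1 Proof of Theorem 2

**Proof** Let $C_1,\dots,C_q$ be sibling chains, and let $B$ have the largest average among all their prefixes. Say that $B$ is a prefix of $C_1$, with last node $b$. A **graft** detaches $C_2,\dots,C_q$ and hangs them from $b$. Call the new forest $\mathcal G^+$. Its topological orderings are exactly those of $\mathcal G$ in which $b$ precedes $C_2,\dots,C_q$.

**Lemma 3** *For every $\pi\in\Pi(\mathcal G)$, there is a $\pi'\in\Pi(\mathcal G^+)$ with $F(\pi')\ge F(\pi)$.*

The lemma is proved in Appendix A.2. It gives (4.1) for one graft, and hence for any sequence of grafts.

After a graft, the chains hanging from $b$ are $C_1\setminus B$ (if nonempty) and $C_2,\dots,C_q$. They are again sibling chains, and they are precisely the chains left after the corresponding iteration of Algorithm 1. Grafting once per iteration therefore links the selected prefixes into the chain $\mathcal L$. So a merge is a sequence of grafts, and (4.1) holds for any sequence of merges.

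A sub-tree contains all the descendants of its nodes, so the merges that Algorithm 2 performs on it are also merges in the whole forest. This proves (i). For (ii), take $\mathcal G'$ to be the final chain, whose only topological ordering is the output. ■

### A.2 Proof of Lemma 3

**Proof** Subtract the average of $B$ from all $n$ scores. Now $s(B)=0$, and every prefix of every $C_j$ has total score at most $0$.

Let $D=C_1\cup\dots\cup C_q$. Put $H=P_\pi(p)$ if the chains have a common parent $p$, and $H=\emptyset$ otherwise. In both cases $H$ is disjoint from $D$. Choose $W$ of maximum total score among the closed sets containing $H$, and set

$$
U=(W\setminus D)\cup B .
$$

The set $U$ contains $H$. It is closed, because no node outside $D$ has its parent in $D$, and all the ancestors of nodes of $B$ lie in $B\cup H$.

Since $W$ is closed, it meets each $C_j$ in a prefix or not at all. Hence $s(W\cap D)\le 0=s(B)$, so $s(U)\ge s(W)$ and $U$ is also a maximizer. By Proposition 1, $\pi^U\in\Pi(\mathcal G)$ and $F(\pi^U)\ge F(\pi)$. Finally, $U$ contains $b$ and is disjoint from $C_2,\dots,C_q$, so $\pi^U\in\Pi(\mathcal G^+)$. ■

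### A.3 The Case without Ties

This subsection justifies the second remark of Section 4 and is not needed for Theorem 2. Suppose that, in every iteration, the selected prefix has a strictly larger average than all prefixes of the other chains. We show that no graft discards an optimal ordering.

**Proof** Let $\pi\in\Pi(\mathcal G)\setminus\Pi(\mathcal G^+)$, keep the notation of Appendix A.2, and put $P=P_\pi(b)$. For some $j\ge2$, the set $P\cup U$ meets $C_j$ in a prefix, whose shifted total score is negative. Deleting this prefix from $P\cup U$ leaves a closed set containing $H$, so $s(P\cup U)<s(U)$. By (3.2), $s(P\cap U)>s(P)$. Thus the height of $b$ strictly increases in $\pi^U$, while no height decreases, and $\pi$ is not optimal. ■

## References

Adolphson, D. and Hu, T. C. (1973). Optimal linear ordering. *SIAM Journal on Applied Mathematics*, 25(3):403–423.

Chekuri, C. and Motwani, R. (1999). Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Applied Mathematics*, 98:29–38.

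Fokkink, R., Lidbetter, T., and Végh, L. A. (2019). On submodular search and machine scheduling. *Mathematics of Operations Research*, 44(4):1431–1449. arXiv:1607.07598.

Goemans, M. X. and Williamson, D. P. (2000). Two-dimensional Gantt charts and a scheduling algorithm of Lawler. *SIAM Journal on Discrete Mathematics*, 13(3):281–294.

Ho, C., Ye, Y., Jiang, C.-R., Lee, W. T., and Huang, H. (2018). HierLPR: Decision making in hierarchical multi-label classification with local precision rates. arXiv:1810.07954.

Horn, W. A. (1972). Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM Journal on Applied Mathematics*, 23(2):189–202.

Lawler, E. L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 2:75–90.

Lenstra, J. K. and Shmoys, D. B. (2020). *Elements of Scheduling*. arXiv:2001.06005.

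Margot, F., Queyranne, M., and Wang, Y. (2003). Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research*, 51(6):981–992.

Monma, C. L. and Sidney, J. B. (1979). Sequencing with series-parallel precedence constraints. *Mathematics of Operations Research*, 4(3):215–224.

Paes Leme, R. and Shmoys, D. B. (n.d.). A simpler primal-dual proof of Lawler's algorithm. Manuscript.

Sidney, J. B. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23(2):283–298.

Wuille, P. (2023). Cluster mempool definitions & theory. *Delving Bitcoin*, topic 202.

Ye, Y., Ho, C., Jiang, C.-R., Lee, W. T., and Huang, H. (2022). Decision making for hierarchical multi-label classification. Manuscript, whose numbering is used here. A revised version is *Ranking hierarchical multi-label classification results with mLPRs*, arXiv:2205.07833.
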